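# MAXIMUM LIKELIHOOD REGULARIZATION OF MILDLY AND SEVERELY ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

### Abstract

We study Tikhonov regularization of a first-kind equation when the order and the regularization parameter are both chosen by maximum likelihood. The $N$ data have independent normal errors of unknown variance. The order ranges over a bounded interval, and at most $N/2$ degrees of freedom are fitted. The operator need not commute with the penalty. It is assumed to satisfy a stability estimate and a matching smoothing estimate, with a rate that may decrease arbitrarily fast.

We give a necessary and sufficient condition on this rate for the mean-square error of the solution to be minimax, up to a constant, on Sobolev balls whose order lies in the interval searched. The condition holds for algebraic, exponential and factorial decay. The theory applies to periodic deconvolution, to numerical differentiation on an interval, and to inversion of the finite Laplace and Fourier transforms. For periodic kernels with exponentially decaying Fourier coefficients, the constant tends to one.

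## 1. Introduction

Davies and Anderssen [3] compared four ways of choosing the parameters in Tikhonov regularization. They used a periodic convolution equation with algebraically decaying spectrum, and their asymptotic results concern a fixed order of regularization. Judged by the error in the fitted signal, cross-validation was optimal, while maximum likelihood was suboptimal for very regular data.

Their discussion points to a harder problem. The error that matters is the error in the solution. The order should be optimized along with the regularization parameter. Most operators are not convolutions, and the practical successes they report are confined to problems that are not too severely ill-posed.

This paper treats these points together for maximum likelihood. Within a broad class of operators, we determine exactly when the method recovers the solution at the best possible rate. The answer depends on how regularly the spectrum decays, and it places no limit on how fast it decays.

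### 1.1 Maximum likelihood regularization

For a parameter pair $\alpha=(p,\lambda)$, the regularized solution $f_\alpha$ minimizes the squared residual plus $\lambda$ times a squared Sobolev norm of order $p$. Let $y\in\mathbf R^N$ be the data and $A(\alpha)$ the influence matrix. The maximum likelihood choice of $\alpha$ minimizes

$$V_{ML}(\alpha)=\frac{y^T(I-A(\alpha))y}{[\det(I-A(\alpha))]^{1/N}}. \tag{1.1}$$

Anderssen and Bloomfield [1] used this approach for numerical differentiation, and Wahba [26] gave it a general form. It is also known as evidence maximization [18] and as empirical Bayes. The criterion involves neither the noise level nor an adjustable threshold.

### 1.2 Earlier work on optimizing $\alpha$

The analyses in [3], [26] and Lukas [17] concern the minimizer of an expected criterion. Stein [21] and Serra and Krivobokova [20] estimate the order as well, for direct observations. Szabó, van der Vaart and van Zanten [22] and Rousseau and Szabó [19] obtain rates for the data-driven choice in direct problems.

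For inverse problems, the closest result is that of Knapik, Szabó, van der Vaart and van Zanten [11]. Their operator is diagonal in the basis of the penalty, its singular values decay algebraically, and the noise level is known. Choosing the order by likelihood then gives the minimax rate up to a slowly varying factor. Bochkina and Rodrigues [2] treat the choice of scale in a diagonal model. Non-diagonal problems with a finite degree of ill-posedness have been handled by mixing over the scale [5] and, with a small loss in rate, through auxiliary problems [8].

Rules that also cover severely ill-posed problems have been built from spectral filters of the operator, using specially calibrated penalties or thresholds [4, 9, 14]. For cross-validation, Jahn and Kirilin [7] prove order optimality of spectral cut-off under algebraic decay, and they doubt that it extends to exponential decay. Lucka *et al.* [16] document the instability of related criteria.

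We know of no earlier theorem showing that (1.1) itself is rate-optimal for the solution in severely ill-posed problems, or under hypotheses on the operator as weak as those below. The main results are Theorems 3.1 and 3.2. Sections 4 and 5 apply them to particular equations, and the proofs are in the appendix.

## 2. The model problem

Let $a\ge2$ be an integer, and let $|\cdot|$ denote the Euclidean norm. We make the following assumptions.

(a) $X$ is a real Hilbert space. The self-adjoint operator $B$ has an orthonormal eigenbasis $e_1,e_2,\dots$, with eigenvalues satisfying

$$1\le b_1\le b_2\le\cdots,\qquad i/a\le b_i\le ai .$$

We write $\|h\|_p=\|B^ph\|$, and $X_p$ for the domain of $B^p$.

(b) $K_N:X\to\mathbf R^N$ is bounded, linear and non-zero, and

$$y=K_Nf+\epsilon\xi, \tag{2.1}$$

where $\xi$ is a standard normal vector and $\epsilon>0$ is unknown.

(c) The order $p$ ranges over $[p_0,p_1]$, where $\frac12<p_0\le p_1<\infty$.

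In one dimension, (a) describes the Sobolev scale. On a $d$-dimensional torus one may take $B=(1-\nabla^2)^{d/2}$. Suppose that an equation $Kf=g$ on $[0,1]$ is sampled at $x_n=n/N$, with errors of variance $\sigma^2$. Dividing the data by $\sqrt N$ gives (2.1) with

$$K_Nf=N^{-1/2}\big((Kf)(x_n)\big)_{n=0}^{N-1},\qquad \epsilon=\sigma/\sqrt N. \tag{2.2}$$

Put

$$G_\alpha=\lambda^{-1}K_NB^{-2p}K_N^*,\qquad A(\alpha)=I-(I+G_\alpha)^{-1}.$$

The minimizer of $|K_Nh-y|^2+\lambda\|h\|_p^2$ is

$$f_\alpha=\lambda^{-1}B^{-2p}K_N^*(I-A(\alpha))y, \tag{2.3}$$

and the minimum value is $Q(\alpha)=y^T(I-A(\alpha))y$. We also write

$$T(\alpha)=\operatorname{Trace}A(\alpha),\qquad \Lambda(\alpha)=\log\det(I+G_\alpha),\qquad J(\alpha)=\lambda\|f_\alpha\|_p^2 .$$

The value $\lambda=\infty$ is allowed, with $f_\alpha=0$ and $J=0$. In this notation,

$$N\log V_{ML}=N\log Q+\Lambda. \tag{2.4}$$

Call $\alpha$ *admissible* if $p\in[p_0,p_1]$ and $T(\alpha)\le N/2$. The second restriction excludes near-interpolation, as in [7]. Let $\alpha_{ML}$ be any measurable minimizer of (2.4) over admissible pairs, and let $f_{ML}$ be the corresponding solution.

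A minimizer exists almost surely. If $K_N$ has rank greater than $N/2$, admissibility keeps $\lambda$ away from zero. Otherwise $Q$ is bounded away from zero, while $\Lambda\to\infty$ as $\lambda\to0$.

**LEMMA 2.1** (i) *With $p$ fixed, and primes denoting derivatives with respect to $\log(1/\lambda)$,*

$$\Lambda'=T,\qquad T'=T-\operatorname{Trace}A^2,\qquad Q'=-J. \tag{2.5}$$

(ii) *At $\alpha=\alpha_{ML}$,*

$$J\le 2TQ/N. \tag{2.6}$$

Part (i) follows by diagonalizing $G_\alpha$. For (ii), if $T<N/2$ and $\lambda<\infty$, stationarity gives the familiar identity $J=TQ/N$ (cf. [18]). If $T=N/2$, use $J\le Q$. The case $\lambda=\infty$ is trivial.

## 3. Optimality and spectral regularity

The degree of ill-posedness is described by a sequence $\kappa_1\ge\kappa_2\ge\cdots>0$. Two axioms tie it to the operator.

AXIOM I (*stability*). *For $1\le j\le N/a$ and $h\in X_{p_0}$,*

$$\|h\|\le a\big(\kappa_j^{-1}|K_Nh|+j^{-p_0}\|h\|_{p_0}\big). \tag{3.1}$$

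AXIOM II (*smoothing*). *We have $\|K_N\|\le a\kappa_1$. For $1\le j\le N/a$ there is an orthogonal projection $\Pi_j$ on $X$ such that*

$$\|K_N(I-\Pi_j)\|\le a\kappa_j,\qquad \operatorname{Trace}\big[\Pi_j\log(e+B/j)\big]\le aj. \tag{3.2}$$

The trace is the sum of $\langle\psi,\log(e+B/j)\psi\rangle$ over an orthonormal basis of the range of $\Pi_j$. In particular, $\Pi_j$ has rank at most $aj$.

Axiom I is a conditional stability estimate in a single Sobolev norm. Axiom II says that, to accuracy $\kappa_j$, the operator sees only $O(j)$ functions, whose frequencies are $O(j)$ on a logarithmic average. Neither axiom asks that $|K_Nh|$ be equivalent to a norm diagonal in the basis $e_i$.

The third axiom concerns the sequence alone.

AXIOM III (*regular decay*). *For all $j\ge1$,*

$$\frac1j\sum_{i=1}^j\log\frac{\kappa_i}{\kappa_j}\le a\left(\frac{\kappa_j}{\kappa_{aj}}\right)^2. \tag{3.3}$$

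Each axiom remains true when $a$ is increased. Our first result is a finite-sample bound for an individual solution.

**THEOREM 3.1** *Assume (a)–(c) and Axioms I–III. There are constants $C_0$ and $C$, depending only on $a,p_0,p_1$, with the following property. Let $\rho>0$, let $j$ be the largest integer such that $\epsilon\sqrt j\le\kappa_j\rho$, and suppose that*

$$j\ge C_0,\qquad N\ge C_0\,j\log(1+\kappa_1^2\rho^2/\epsilon^2). \tag{3.4}$$

*Suppose also that $f=f_0+f_1$, where, for some $p_*\in[p_0,p_1]$,*

$$\|f_0\|_{p_*}\le a\rho j^{p_*},\qquad \|f_1\|\le a\rho,\qquad |K_Nf_1|\le a\epsilon\sqrt j. \tag{3.5}$$

*Then*

$$P\big(\|f_{ML}-f\|>C\rho\,e^{Cx/j}\big)\le Ce^{-x}\quad(x\ge0),\qquad E\|f_{ML}-f\|^2\le C\rho^2. \tag{3.6}$$

Now fix $\sigma,L>0$ and $s\in[p_0,p_1]$. Put $\epsilon=\sigma/\sqrt N$, and define

$$R_N^{ML}=\sup_{\|f\|_s\le L}E\|f_{ML}-f\|^2,\qquad R_N^*=\inf_{\tilde f}\sup_{\|f\|_s\le L}E\|\tilde f-f\|^2.$$

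The infimum is over all estimators, including those that use $s$, $L$ and $\sigma$. Adapting the terminology of [3] to the worst-case solution error, we call maximum likelihood

(i) *minimax* if $R_N^{ML}/R_N^*\to1$ as $N\to\infty$;

(ii) *weakly minimax* if $R_N^{ML}/R_N^*=O(1)$ as $N\to\infty$.

Let

$$j_N=\max\{i:\ \epsilon\, i^{s+1/2}\le L\kappa_i\},\qquad \rho_N=Lj_N^{-s}. \tag{3.7}$$

**THEOREM 3.2** *Assume (a)–(c). Suppose that Axioms I and II hold for all large $N$, with the same $a$ and the same sequence $(\kappa_j)$. Fix $\sigma,L>0$ and $s\in[p_0,p_1]$. Then $R_N^*\asymp\rho_N^2$. Moreover, maximum likelihood is weakly minimax if and only if Axiom III holds for some value of $a$.*

The condition does not involve $s$, $L$ or $\sigma$. The method is therefore weakly minimax on all these balls or on none of them.

Axiom III holds whenever

$$\kappa_i/\kappa_{2i}\le C\,\kappa_j/\kappa_{2j}\qquad(i\le j). \tag{3.8}$$

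Indeed, repeated doubling gives

$$\log(\kappa_i/\kappa_j)\le\lceil\log_2(j/i)\rceil\log(C\kappa_j/\kappa_{2j}),$$

and the first factor has average less than $3$ over $i\le j$. This covers $j^{-m}$, $\exp(-\mu j^\nu)$, $(j!)^{-2}$ and $\exp(-e^j)$.

Axiom III fails when deep drops are followed by long stretches of slow decay. For example, take $\kappa_j=1/j$ for $j\le2$, and

$$\kappa_j=\frac1{j\,l!}\qquad\text{for }2^{l^2}<j\le2^{(l+1)^2},\quad l\ge1. \tag{3.9}$$

At $j=2\cdot2^{l^2}$ the left side of (3.3) is at least $\frac12\log l$. The right side equals $a^3$ for large $l$. Yet $\kappa_j=j^{-1-o(1)}$, so this problem is barely more ill-posed than one differentiation.

For algebraic decay, the trace condition in (3.2) can be weakened to $\operatorname{rank}\Pi_j\le aj$; see the remark after Lemma A3. Axiom II then only bounds the singular values of $K_N$.

Theorem 3.2 is consistent with the undersmoothing found in [3], which concerns solutions smoother than the penalty. We claim no optimality for $s>p_1$. Nor does the theorem cover operators whose stability and smoothing rates cannot be matched.

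## 4. Periodic deconvolution

Consider the model of [3],

$$(Kf)(x)=\int_0^1k(x-t)f(t)\,dt,$$

with a real kernel of period $1$, sampled as in (2.2). Let $X=L^2[0,1]$, and let $B$ multiply the $q$th Fourier coefficient by $\omega_q=\max(1,2\pi|q|)$. In place of algebraic decay, assume that

$$\hat k_0\ne0,\qquad |\hat k_q|\asymp\kappa_q\quad(q\ge1),\qquad i\kappa_i\le Cj\kappa_j\quad(i\ge j). \tag{4.1}$$

The last condition controls aliasing. It holds for every kernel admitted by the decay axiom of [3].

**THEOREM 4.1** *Under (4.1), Axioms I and II hold for every $p_0>\frac12$, so Theorem 3.2 applies. If Axiom III also holds, then for fixed $\sigma$, every non-zero $f\in L^2$ and all sufficiently large $N$,*

$$E\|f_{ML}-f\|^2\le C\min_{j\ge1}\left\{\frac{\sigma^2j}{N\kappa_j^2}+\sum_q\min(1,\omega_q/j)^{2p_1}|\hat f_q|^2\right\}, \tag{4.2}$$

*where $C$ does not depend on $f$, $\sigma$ or $N$.*

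The bound (4.2) needs no regularity of $f$, and so it includes solutions with jumps. For exponential decay, which includes the Poisson and heat kernels, the comparison with the minimax error becomes exact.

**THEOREM 4.2** *Suppose that (4.1) holds with $\kappa_j=\exp(-\mu j^\nu)$, where $\mu,\nu>0$. For fixed $\sigma,L>0$ and $s\in[p_0,p_1]$, maximum likelihood is minimax, and*

$$R_N^{ML}\sim R_N^*\sim L^2(2\pi)^{-2s}\left(\frac{\log N}{2\mu}\right)^{-2s/\nu}. \tag{4.3}$$

Thus the same criterion is asymptotically exact for the backward heat equation, and misses the minimax order for the far milder kernel given by (3.9).

## 5. Non-periodic equations

In this section $X=L^2[0,1]$, $p_0=1$, and $p_1$ is any positive integer. Define the positive operator $B$ by

$$\|B^{p_1}h\|^2=\|h\|^2+\|h^{(p_1)}\|^2,\qquad h\in H^{p_1}[0,1].$$

Then $b_i\asymp i$. By interpolation, $X_p=H^p[0,1]$ with equivalent norms for $0\le p\le p_1$ [15]. No boundary conditions are placed on the solution. As before, $\sigma$ and $L$ are fixed.

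### 5.1 Numerical differentiation

Let $m\ge1$ be an integer, and let

$$(Kf)(x)=\int_0^x\frac{(x-t)^{m-1}}{(m-1)!}f(t)\,dt$$

be sampled as in (2.2).

**THEOREM 5.1** *Axioms I–III hold with $\kappa_j=j^{-m}$. For $1\le s\le p_1$, maximum likelihood is weakly minimax, and*

$$R_N^{ML}\asymp N^{-2s/(2s+2m+1)}.$$

### 5.2 Laplace and Fourier inversion

Let

$$(Kf)(x)=\int_0^1e^{\zeta xt}f(t)\,dt,\qquad 0\le x\le1,\quad\zeta\ne0.$$

For real $\zeta$ this is a finite Laplace transform, sampled as in (2.2). For imaginary $\zeta$ the problem is to recover $f$ from a bounded part of its Fourier transform. In that case $N$ is even, and the data are the real and imaginary parts at the $N/2$ points $2n/N$.

**THEOREM 5.2** *In both cases Axioms I–III hold with $\kappa_j=(j!)^{-2}$. For $1\le s\le p_1$, maximum likelihood is weakly minimax, and*

$$R_N^{ML}\asymp\left(\frac{\log\log N}{\log N}\right)^{2s}.$$

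The proofs of these two theorems make no use of the singular functions of the operators.

## Appendix: Proofs

We compare the likelihood with its value at a reference parameter, as in [19, 22]. We then pass from signal error to solution error by a stability estimate, as in [10].

The difficulty in a severely ill-posed problem is that $\Lambda$ is much larger than the effective dimension $j$. Knowing $\Lambda$ up to a constant factor does not then control $\lambda$. Lemmas A2 and A3 instead compare values of $\Lambda$ with an additive error $O(j)$.

Write $K$ for $K_N$, put $n=\lfloor N/a\rfloor$, and let $P_k$ be the projection onto the span of those $e_i$ with $i\le k$. Until the proof of Theorem 3.2, the constants $c$ and $C$ depend only on $a,p_0,p_1$. The constant $C_0$ is chosen last. Since $\alpha_{ML}$ is unchanged when $y$ is rescaled, we take $\epsilon=1$ in the lemmas.

Fix an integer $j$ and a number $v>0$ such that

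$$j\ge C_0,\qquad N\ge C_0j,\qquad v\kappa_j^2\ge1,\qquad v\kappa_{j+1}^2\le2. \tag{A1}$$

In particular, $j+1\le n$ and $N\le2an$. We reparametrize $\alpha$ by $(p,u)$, where

$$\lambda^{-1}=uvj^{2p},\qquad\text{so that}\qquad G_\alpha=uvK(B/j)^{-2p}K^*. \tag{A2}$$

Expressions such as $T(p,1)$ refer to these coordinates. Put

$$\Delta(p,u)=\max\{\Lambda(p,u)-\Lambda(p,1),\,0\},\qquad \Phi=\sum_{i\le j}\log(1+v\kappa_i^2)\ge j\log2.$$

Finally, define $\delta$ by $(a\delta)^{p_0}=1/(4a)$, and put $k_0=\lceil1/\delta\rceil$. The four lemmas use only Axioms I and II.

**LEMMA A1** *Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $G_\alpha$, and put $t_k=\lambda^{-1}\kappa_k^2k^{-2p}$. For $1\le k\le n$,*

$$\gamma_i\ge4t_k\quad(i\le\delta k),\qquad \sum_{i>2ak}\gamma_i\le Ckt_k. \tag{A3}$$

*If $j/(2a)\le k\le j$ and $p,p'\in[p_0,p_1]$, then for $h_1\in X_p$ and $h_2\in X_{p'}$,*

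$$\|h_1-h_2\|\le C\big(\kappa_k^{-1}|K(h_1-h_2)|+j^{-p}\|h_1\|_p+j^{-p'}\|h_2\|_{p'}\big). \tag{A4}$$

**PROOF.** Since $b_i\le a\delta k$ for $i\le\delta k$, every $h$ satisfies

$$ak^{-p_0}\|P_{\delta k}h\|_{p_0}\le\|h\|/4. \tag{A5}$$

For $h$ in the range of $P_{\delta k}$, Axiom I therefore gives

$$|Kh|\ge\frac{\kappa_k}{2a}\|h\|\ge\frac{\kappa_k}{2a}(a\delta k)^{-p}\|h\|_p\ge2\kappa_kk^{-p}\|h\|_p.$$

The first part of (A3) follows from the minimax principle.

The operator $KB^{-p}$ differs from $K(I-\Pi_k)B^{-p}(I-P_k)$ by an operator of rank at most $2ak$. The squared Hilbert–Schmidt norm of the latter is at most

$$a^2\kappa_k^2\sum_{i>k}b_i^{-2p}\le C\kappa_k^2k^{1-2p}.$$

This proves the second part of (A3).

For (A4), apply Axiom I to $h_1-h_2$, and use (A5) to absorb the low frequencies on the left. For $i>\delta k$ we have $b_i\ge cj$. Hence $k^{-p_0}\|(I-P_{\delta k})h\|_{p_0}\le Cj^{-p}\|h\|_p$ for every $p\in[p_0,p_1]$. Apply this to $h_1$ and $h_2$ separately. ∎

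**LEMMA A2** *We have $T(p,1)\le Cj$. There is $c_1\in(0,1)$ such that, for all admissible $(p,u)$,*

$$T\le\Psi(T)\le(1-c_1)\Delta+Cj,\qquad j\log_+u\le C\Delta, \tag{A6}$$

*where $\Psi(t)=-N\log(1-t/N)$.*

**PROOF.** When $u=1$ we have $t_{j+1}\le2$, so (A3) gives $T(p,1)\le Cj$. Since $\Psi(t)\le2t$ for $t\le N/2$, this settles the case $u\le1$.

Let $u\ge1$, and let $k$ be the largest index not exceeding $n$ for which $t_k\ge1$. Then $k\ge j$. Also $T\le Ck$: use (A3) at $k+1$ if $k<n$, and $T\le N$ if $k=n$.

By (A3), at least $\lfloor\delta k\rfloor\ge\delta k/2$ of the eigenvalues $Z_i$ of $A$ are at least $4/5$. The mean of all the $Z_i$ is $T/N\le\frac12$. Hence $T\ge cj$, and

$$\operatorname{Trace}A^2-T^2/N=\sum_i(Z_i-T/N)^2\ge ck\ge c_1T.$$

By (2.5),

$$\frac{\partial\Psi(T)}{\partial\log u}=T-\frac{\operatorname{Trace}A^2-T^2/N}{1-T/N}\le(1-c_1)\frac{\partial\Lambda}{\partial\log u},\qquad \frac{\partial\Lambda}{\partial\log u}\ge cj.$$

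All pairs between $(p,1)$ and $(p,u)$ are admissible. Integrating the two inequalities gives (A6). ∎

**LEMMA A3** *For $p,p'\in[p_0,p_1]$,*

$$|\Lambda(p,1)-\Lambda(p',1)|\le Cj, \tag{A7}$$

$$\frac1{k_0}\sum_{i=k_0}^j\log(1+v\kappa_i^2)\le\Lambda(p,1)\le C\Phi. \tag{A8}$$

**PROOF.** Put $\Pi=\Pi_{j+1}$ and $d=a(j+1)$. For an operator $M$ with singular values $s_i(M)$, define

$$F(M)=\sum_{i\le d}\log(1+vs_i(M)^2).$$

The function $\log(1+t^2)$ has Lipschitz constant $1$, and $v^{1/2}\|K(I-\Pi)\|\le a\sqrt2$. Thus, for every contraction $U$ on $X$,

$$|F(KU)-F(K\Pi U)|\le Cj. \tag{A9}$$

We shall show that $|\Lambda(p,1)-F(K)|\le Cj$, which gives (A7).

Horn's inequalities [6] state that

$$\sum_i\phi(s_i(MM'))\le\sum_i\phi(s_i(M)s_i(M'))$$

if $\phi$ is continuous, $\phi(0)=0$, and $\phi(e^t)$ is increasing and convex. Therefore

$$\Lambda(p,1)\le\sum_i\log\big(1+vs_i(K)^2(b_i/j)^{-2p}\big).$$

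For $i>d$ we have $vs_i(K)^2\le2a^2$, so these terms sum to at most $Cj$. For $i\le d$, the factor $(b_i/j)^{-2p}$ increases the $i$th term by at most $2p_1\log_+(aj/i)$. These increases sum to at most $Cj$. Hence $\Lambda(p,1)\le F(K)+Cj$.

For the reverse inequality, put $S=\min\{I,(B/j)^{-2p_1}\}$. Then $S\le(B/j)^{-2p}$. Let $S_0$ and $H$ be the compressions of $S$ and $vK^*K$ to the range of $\Pi$. By (A9),

$$\Lambda(p,1)\ge F(KS^{1/2})\ge F(K\Pi S^{1/2})-Cj=\log\det(I+HS_0)-Cj.$$

Since $0<S_0\le I$,

$$\det(I+HS_0)=\det S_0\,\det(S_0^{-1}+H)\ge\det S_0\,\det(I+H).$$

Let $\psi_i$ be an orthonormal eigenbasis of $S_0$. Jensen's inequality and the trace condition in (3.2) give

$$\log\det S_0=\sum_i\log\langle\psi_i,S\psi_i\rangle\ge-2p_1\sum_i\langle\psi_i,\log_+(B/j)\psi_i\rangle\ge-Cj.$$

Also $\log\det(I+H)=F(K\Pi)\ge F(K)-Cj$. This proves (A7).

Axiom II gives $s_1(K)\le a\kappa_1$ and $s_{ak+1}(K)\le a\kappa_k$ for $k\le j$. Hence $F(K)\le C\Phi$, which yields the upper bound in (A8). At $u=1$, (A3) gives $\gamma_i\ge v\kappa_{k_0i}^2$ whenever $k_0i\le j$. The lower bound follows because $\kappa_i$ is non-increasing. ∎

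Apart from bounding the rank, the trace condition is used only to obtain (A7). If $\kappa_j=j^{-m}$ then $\Phi\le Cj$, and (A7) follows from $0\le\Lambda(p,1)\le C\Phi$. A bound on the rank therefore suffices in that case.

We next separate the signal from the noise. Suppose that $f=f_0+f_1$, and that $\beta\ge j$ and $p_*\in[p_0,p_1]$ satisfy

$$\|f_0\|_{p_*}^2\le\beta vj^{2p_*},\qquad |Kf_1|^2\le\beta. \tag{A10}$$

Let $\alpha_*$ be the pair with $p=p_*$ and $u=1$. It is admissible by Lemma A2 and (A1). Put

$$\bar G=G_\alpha+G_{\alpha_*}+\beta^{-1}(Kf_1)(Kf_1)^T,\qquad \bar A(\alpha)=I-(I+\bar G)^{-1},\qquad \chi(\alpha)=\xi^T\bar A(\alpha)\xi.$$

For each of the three summands $G$ of $\bar G$ we have $(I+\bar G)^{-1}\le(I+G)^{-1}$. Consequently,

$$\operatorname{Trace}\bar A(\alpha)\le T(\alpha)+T(\alpha_*)+1\le T(\alpha)+Cj. \tag{A11}$$

Let $w=K(f_\alpha-f)$ and $W=|w|^2+J+2\beta$. Writing $w=Kf_\alpha-Kf_0-Kf_1$ and using the Cauchy–Schwarz inequality gives

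$$(z^Tw)^2\le(z^T\bar Gz)(J+2\beta)\qquad(z\in\mathbf R^N).$$

Take $z=(I+\bar G)^{-1}\xi$. Then $\xi=\bar A\xi+z$ and $|\bar A\xi|^2+z^T\bar Gz=\chi$, so $(\xi^Tw)^2\le\chi W$. Since

$$Q=|\xi-w|^2+J=|\xi|^2-2\xi^Tw+W-2\beta,$$

we obtain, for every $\alpha$,

$$Q\ge|\xi|^2-2\beta-\chi,\qquad W\le2(Q-|\xi|^2+2\beta)+4\chi. \tag{A12}$$

**LEMMA A4** *Put $Q_0=\max(|\xi|^2,N/2)$ and $c_2=c_1/4$. For every $x\ge0$, the following hold outside an event of probability at most $Ce^{-x}$. First, $|\xi|^2\le C(N+x)$. Second, for all admissible $\alpha$,*

$$\chi\le C(\Delta+j+x),\qquad N\log(Q/Q_0)\ge-(1-c_2)\Delta-C(\beta+x). \tag{A13}$$

**PROOF.** Put $\eta=c_1/40$, and define $\theta$ by $e^{3\theta}=1+\eta$. By [12, Lemma 1], if $0\le M\le I$ and $z\ge0$, then

$$P\Big(|\xi^TM\xi-\operatorname{Trace}M|>2\sqrt{z\operatorname{Trace}M}+2z\Big)\le2e^{-z}. \tag{A14}$$

In particular, we may assume that $\big||\xi|^2-N\big|\le\eta N+Cx$.

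Consider the grid $\tau_l=vj^{2p_0}e^{l\theta}$, $l\ge0$. Given an admissible $\alpha$, let $l$ be the least index with $\tau_l\ge\lambda^{-1}$. Let $\alpha'$ have the same order as $\alpha$, with $\lambda^{-1}$ replaced by $\tau_l$. Then

$$l\le C(j+\log_+u),\qquad T(\alpha')\le\max\{e^\theta T(\alpha),Cj\}\le2N/3. \tag{A15}$$

Here the term $Cj$ covers the case $l=0$. At a fixed grid value, both $A$ and $\bar A$ are continuous and non-increasing in $p$, because $B\ge I$.

*An upper bound for $\chi$.* For integers $l\ge0$ and $i\ge1$, consider the matrices $\bar A$ at grid value $\tau_l$ whose trace is at most $i$. If there are any, select the largest. Apply (A14) to the selected matrices, with $z=x+l+2\log i$. The exceptional probabilities sum to at most $Ce^{-x}$.

By (A11) and (A15), each admissible $\bar A(\alpha)$ is dominated by a selected matrix with $i\le e^\theta T(\alpha)+Cj$. Thus

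$$\chi(\alpha)\le e^{2\theta}i+C(1+x+l)\le(1+\eta)T(\alpha)+C(j+x+\log_+u). \tag{A16}$$

Together with Lemma A2, this gives the first part of (A13).

*A crude lower bound for $Q$.* At each grid value, select the largest $A$ of trace at most $2N/3$, if there is one. At least $r=\lceil N/9\rceil$ of its eigenvalues are at most $3/4$. Let $M_l$ be the projection onto $r$ corresponding eigenvectors. By (A15), $Q(\alpha)\ge\frac14|M_ly|^2$.

The density of $M_ly$ on the range of $M_l$ is at most $(2\pi)^{-r/2}$. The volume of a ball therefore gives

$$P(|M_ly|^2\le Nz)\le(9ez)^{r/2}.$$

Take $9ez=\exp(-18(x+l)/N)$ and sum over $l$. Outside an event of probability at most $Ce^{-x}$, every admissible $\alpha$ satisfies

$$-N\log(Q/Q_0)\le C(N+x+\log_+u). \tag{A17}$$

*Combining the bounds.* Put $Y=\beta+x+\log_+u$, and let $\eta'>0$ be a sufficiently small constant. Suppose first that $Y\le\eta'N$. Then $Q_0=|\xi|^2\ge(1-2\eta)N$. By (A12) and (A16),

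$$Q/Q_0\ge1-(T+5\eta T+CY)/N\ge\tfrac14.$$

The derivative of $\Psi$ is at most $4$ on $[0,3N/4]$. Lemma A2 now gives

$$-N\log(Q/Q_0)\le(1+20\eta)\Psi(T)+CY\le(1-c_1/2)\Delta+CY.$$

If $Y>\eta'N$, the same final bound follows from (A17). Lastly, $\log_+u\le C\Delta/j$. For $C_0$ large, the contribution of $\log_+u$ to $CY$ is therefore at most $c_1\Delta/4$. ∎

**PROOF OF THEOREM 3.1.** Rescale so that $\epsilon=1$, and put $v=\rho^2/j$ and $\beta=a^2j$. The definition of $j$, with (3.4) and (3.5), gives (A1) and (A10). It also gives $\Phi\le N/C_0$. We work on the event of Lemma A4, and use hats for values at $\alpha_{ML}$.

Using $f_0$ as a trial function gives $Q(\alpha_*)\le|\xi+Kf_1|^2+\beta$. Outside a further event of probability at most $e^{-x}$, therefore,

$$Q(\alpha_*)\le|\xi|^2+C(j+x)\le CN(1+x/j). \tag{A18}$$

Since $V_{ML}(\alpha_{ML})\le V_{ML}(\alpha_*)$, it follows that

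$$N\log(\hat Q/Q_0)+\hat\Lambda\le\Lambda(p_*,1)+C(j+x).$$

If $\hat u\ge1$, then $\hat\Lambda\ge\hat\Delta+\Lambda(p_*,1)-Cj$ by (A7), and (A13) gives $c_2\hat\Delta\le C(j+x)$. If $\hat u<1$, then $\hat\Delta=0$. In either case, Lemmas A2 and A4 give

$$\hat T+\hat\chi\le C(j+x),\qquad \hat u\le Ce^{Cx/j}. \tag{A19}$$

By (A8), $\Lambda(\alpha_*)\le C\Phi\le N$. Since $\hat\Lambda\ge0$, the same comparison of likelihoods yields

$$\hat Q\le Q(\alpha_*)e^{\Lambda(\alpha_*)/N}\le Q(\alpha_*)(1+C\Phi/N).$$

Combining this with (A12), (A18) and (A19) bounds the signal error:

$$|K(f_{ML}-f)|^2\le C\Phi(1+x/j). \tag{A20}$$

For the penalty we use (2.6), which gives $\hat J\le Cj(1+x/j)^2$. By (A2) and (A19),

$$j^{-2\hat p}\|f_{ML}\|_{\hat p}^2=\hat uv\hat J\le C\rho^2e^{Cx/j}. \tag{A21}$$

Axiom III enters only now. Put $k=\lfloor j/a\rfloor$. For each $i\le j$,

$$\log(1+v\kappa_i^2)\le v\kappa_k^2+2\log_+(\kappa_i/\kappa_k).$$

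Since $ak\le j$ and $\kappa_{ak}^{-2}\le v$, summing and using (3.3) gives

$$\Phi\le jv\kappa_k^2+2ak(\kappa_k/\kappa_{ak})^2\le3\rho^2\kappa_k^2. \tag{A22}$$

Apply (A4) to $f_{ML}$ and $f_0$. By (3.5) and (A20)–(A22),

$$\|f_{ML}-f\|\le C\rho e^{Cx/j}.$$

This is the tail bound in (3.6). Integrating it gives the mean-square bound when $C_0$ is large enough. ∎

**PROOF OF THEOREM 3.2.** Constants may now depend also on $\sigma$, $L$ and the sequence $(\kappa_j)$. From (3.7), $j_N\to\infty$ and $j_N=O(N^{1/(2s+1)})$.

*Sufficiency.* Take $\rho=\rho_N$, and define $j$ as in Theorem 3.1. Then $j\ge j_N$. If $j>j_N$, the maximality of $j_N$ gives

$$\sqrt j\le\kappa_{j_N+1}\rho_N/\epsilon\le2^s\sqrt{j_N+1}.$$

Thus $j\asymp j_N$, and (3.4) holds for large $N$. If $\|f\|_s\le L$, then (3.5) holds with $f_1=0$ and $p_*=s$. Under Axiom III we conclude that $R_N^{ML}\le C\rho_N^2$.

*The order of $R_N^*$.* Without assuming Axiom III, consider the fixed pair $\alpha_*$ for the same $\rho$, $j$ and $p_*$. In units where $\epsilon=1$, we have $Q(\alpha_*)\le|\xi|^2+\beta$. Hence $EW\le Cj$, by (A11) and (A12). Applying (A4) with $k=j$ gives

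$$E\|f_{\alpha_*}-f\|^2\le C(j\kappa_j^{-2}+vj+\rho^2)\le C\rho^2.$$

So $R_N^*\le C\rho_N^2$.

For the lower bound, put $k=j_N+1$. The span of $e_1,\dots,e_{2ak}$ contains orthonormal vectors $\psi_1,\dots,\psi_k$ annihilated by $\Pi_k$. Consider the functions

$$cLk^{-s-1/2}\sum_{i=1}^k\pm\psi_i .$$

For small $c$ they all lie in the ball $\|f\|_s\le L$. By Axiom II and (3.7), changing one sign changes $Kf$ by at most $\epsilon$. The corresponding data laws are then within total variation distance $\frac12$. Assouad's lemma [25, Theorem 2.12] shows that any estimator of the signs makes at least $k/4$ errors on average, for some choice of signs. Hence $R_N^*\ge cL^2k^{-2s}\ge c\rho_N^2$.

*Necessity.* Suppose that Axiom III fails for every $a$. For each integer $t\ge2$ there is then an index $j$ such that

$$\sum_{i\le j}\log(\kappa_i/\kappa_j)>t^3\Omega j,\qquad \Omega=(\kappa_j/\kappa_{tj})^2\ge1. \tag{A23}$$

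Necessarily $j\to\infty$ as $t\to\infty$. Put

$$r=L(3a^2j)^{-s},\qquad N=\big\lceil\sigma^2t^2j/(r^2\kappa_{tj}^2)\big\rceil.$$

Then $N/(tj)\to\infty$ and $r^2/\epsilon^2\asymp t^2j/\kappa_{tj}^2$. The index $i=\lfloor t^{2/(2s+1)}\rfloor j$ is at most $tj$, and it satisfies $\epsilon i^{s+1/2}\le L\kappa_i$. Therefore $j_N/j\to\infty$, and

$$R_N^*\le C\rho_N^2=o(r^2). \tag{A24}$$

Choose $f$ in the span of $e_{j+1},\dots,e_{3aj}$ with $\Pi_jf=0$ and $\|f\|=r$. Then $\|f\|_s\le L$ and $|Kf|\le a\kappa_jr$. We show that maximum likelihood fails to recover this function.

Divide $y$, $f$, $r$ and $L$ by $\epsilon$. Take

$$v=\kappa_j^{-2},\qquad f_1=0,\qquad p_*=s,\qquad \beta=L^2\kappa_j^2j^{-2s}\asymp t^2\Omega j.$$

For large $t$, (A1) and (A10) hold. Also $|Kf|^2\le C\beta$ and $\beta=o(N)$.

Fix $x$ so that the event of Lemma A4 has probability at least $\frac34$. With probability at least $\frac12$, that event occurs and also $|y|^2\le|\xi|^2+C\beta$. At $\lambda=\infty$ we then have

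$$N\log(Q/Q_0)+\Lambda\le C\beta.$$

On the other hand, (A13) shows that every admissible pair with $u\ge1$ satisfies

$$N\log(Q/Q_0)+\Lambda\ge\Lambda(p,1)-C\beta.$$

In the sum (A23), each term with $i<k_0$ exceeds the term with $i=k_0$ by at most the constant $\log(\kappa_1/\kappa_{k_0})$. So (A8) gives $\Lambda(p,1)\ge ct^3\Omega j\ge ct\beta$ for large $t$. It follows that $\hat u<1$.

Hence $\hat T\le Cj$. Since $\hat Q\le|y|^2\le CN$, (2.6) gives $\hat J\le Cj$. Therefore

$$\|(I-P_j)f_{ML}\|^2\le Cj^{-2\hat p}\|f_{ML}\|_{\hat p}^2\le Cj/\kappa_j^2\le Cr^2/t^2.$$

But $P_jf=0$. Thus, for large $t$, $\|f_{ML}-f\|\ge r/2$ with probability at least $\frac12$. In the original units, $R_N^{ML}\ge r^2/8$. By (A24), $R_N^{ML}/R_N^*$ is unbounded. ∎

From here on we use the original units, and $K$ again denotes the integral operator. Constants may depend on $K$.

**PROOF OF THEOREM 4.1.** The discrete Parseval identity gives

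$$|K_Nh|^2=\sum_{r\bmod N}\Big|\sum_{q\equiv r}\hat k_q\hat h_q\Big|^2. \tag{A25}$$

Let $j\le N/2$, and let $\Pi_j$ retain the frequencies $|q|<j$. By (4.1), the sum of $|\hat k_q|^2$ over those $q$ in one residue class with $|q|\ge j$ is at most $C\kappa_j^2$. Hence $\|K_N(I-\Pi_j)\|\le C\kappa_j$. Similarly $\|K_N\|\le C\kappa_1$, and the trace condition is immediate. This proves Axiom II.

There is no aliasing on the range of $\Pi_j$, so $|K_N\Pi_jh|\ge c\kappa_j\|\Pi_jh\|$. Consequently,

$$\|h\|\le C\kappa_j^{-1}|K_Nh|+C\|(I-\Pi_j)h\|,$$

which implies Axiom I.

Let $\rho^2$ be the minimum in (4.2), and define $j$ from $\rho$ as in Theorem 3.1. This $j$ is at least the minimizing index. The sum in (4.2), evaluated at $j$, is therefore at most $\rho^2$. With $f_0=\Pi_{j+1}f$ and $f_1=f-f_0$, we obtain

$$\|f_0\|_{p_1}\le C\rho j^{p_1},\qquad \|f_1\|\le\rho,\qquad |K_Nf_1|\le C\kappa_{j+1}\rho\le C\epsilon\sqrt j.$$

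This is (3.5), after increasing $a$.

As $N\to\infty$, $\rho$ stays bounded. Since $f\ne0$, we have $\rho/\epsilon\to\infty$, and so $j\to\infty$. Also $j=O(N^{1/3})$, because $\kappa_j\le C/j$. Thus (3.4) holds for large $N$, and Theorem 3.1 gives (4.2). ∎

**PROOF OF THEOREM 4.2.** Take $\rho=\rho_N$ and $j$ as in the proof of sufficiency above. Both $j$ and $j_N$ are asymptotic to $(\log N/2\mu)^{1/\nu}$. Write $h=f_{ML}-f$. By (3.6), (A19) and (A20), the variables

$$\hat u,\qquad |K_Nh|^2/(\epsilon^2\Phi),\qquad \|h\|/\rho$$

have bounded moments of any fixed order for large $N$, uniformly over $\|f\|_s\le L$. Moreover $\hat\lambda^{-1}=\hat u\epsilon^{-2}\rho^2j^{2\hat p-1}$. The quantities $\Phi$, $j$ and $1/\rho$ are bounded by powers of $\log N$.

Fix $\eta\in(0,\frac12)$. Call $q$ *low* if $|q|\le(1-\eta)j$, *high* if $|q|\ge(1+\eta)j$, and *intermediate* otherwise. For some $c_\eta>0$ and all large $N$,

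$$\min_{q\ \rm low}|\hat k_q|\ge\epsilon N^{c_\eta},\qquad \sum_{q\ \rm high}|\hat k_q|^2\le\epsilon^2N^{-2c_\eta}. \tag{A26}$$

By (A25), the low part of $h$ has norm at most

$$\epsilon^{-1}N^{-c_\eta}\big(|K_Nh|+C\kappa_{\lfloor N/2\rfloor}\|h\|\big).$$

This is $o(\rho)$ in root mean square.

Let $P_H$ be the projection onto the high frequencies. The residual is $\epsilon\xi-K_Nh$, so (2.3) gives

$$\|P_Hf_{ML}\|\le\hat\lambda^{-1}\big(\epsilon\|P_HK_N^*\xi\|+\|K_NP_H\|\,|K_Nh|\big).$$

The squared Hilbert–Schmidt norm of $K_NP_H$ is the sum in (A26). Hence this too is $o(\rho)$ in root mean square.

The matrix $G_\alpha$ is circulant. At an intermediate frequency, (2.3) therefore shows that $f_{ML}$ has coefficient

$$Z_q\hat f_q+(Z_q/\hat k_q)\,n_q,\qquad Z_q=\frac{\hat\lambda^{-1}\omega_q^{-2\hat p}|\hat k_q|^2}{1+\hat\lambda^{-1}\sum_{q'\equiv q}\omega_{q'}^{-2\hat p}|\hat k_{q'}|^2}.$$

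Here $n_q$ is the sum of the noise coefficient and an aliasing term of size $o(\epsilon)$. Thus $E|n_q|^4\le C\epsilon^4$. We have $0\le Z_q\le1$ and

$$|Z_q/\hat k_q|^2\le\hat\lambda^{-1}\omega_q^{-2\hat p}\le C\hat u\rho^2/(j\epsilon^2).$$

There are $O(\eta j)$ intermediate frequencies. By the Cauchy–Schwarz inequality, the terms involving $n_q$ contribute at most $C\sqrt\eta\,\rho$ in root mean square.

What remains of $h$ has coefficients of modulus at most $|\hat f_q|$, supported on $|q|>(1-\eta)j$. Altogether,

$$(R_N^{ML})^{1/2}\le L\big(2\pi(1-\eta)j\big)^{-s}+C\sqrt\eta\,\rho+o(\rho).$$

For the lower bound, take $q=\lceil(1+\eta)j\rceil$ and the two functions $\pm L\omega_q^{-s}\sqrt2\cos2\pi qx$. By (A26), the total variation distance between their data laws tends to zero. Hence $R_N^*\ge(1-o(1))L^2\omega_q^{-2s}$. Letting $\eta\to0$ proves (4.3). ∎

For the last two theorems we need a test for the trace condition. Let $\psi$ be a unit vector. Suppose that for every $z\ge1$ there is $\psi_z\in H^1$ with

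$$\|\psi-\psi_z\|^2\le Cz^{-1/2},\qquad \|\psi_z\|_1^2\le Czj^2. \tag{A27}$$

Then the part of $\psi$ on which $B>zj$ has squared norm at most $Cz^{-1/2}$. Integrating this tail bound gives $\langle\psi,\log(e+B/j)\psi\rangle\le C$.

In both theorems, Axiom III follows from (3.8), and $\|K_N\|\le C$ because the kernel is bounded. The stated rates follow from (3.7) once Axioms I and II are checked.

**PROOF OF THEOREM 5.1.** Divide $[0,1]$ into $j$ equal cells. If $j\le N/a$ and $a$ is large, each cell $I$ contains between $N/(2j)$ and $2N/j$ nodes. Rescaling to the unit interval and comparing Riemann sums with integrals shows that every polynomial $\phi$ of degree at most $m$ satisfies

$$\|\phi^{(m)}\|_{L^2(I)}^2\le Cj^{2m}N^{-1}\sum_{x_n\in I}\phi(x_n)^2.$$

Let $h\in H^1$, and let $\phi$ be the Taylor polynomial of $Kh$ of degree $m$ at the left end of $I$. Then

$$\sup_I|Kh-\phi|\le j^{-m-1/2}\|h'\|_{L^2(I)},\qquad \|h-\phi^{(m)}\|_{L^2(I)}\le j^{-1}\|h'\|_{L^2(I)}.$$

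Summing over the cells gives $\|h\|\le C(j^m|K_Nh|+j^{-1}\|h'\|)$. This is Axiom I.

Let $\Pi_j$ project onto the piecewise polynomials of degree less than $m$ on these cells. If $\Pi_jh=0$, then complete cells contribute nothing to the integral defining $Kh$. Thus $\sup_I|Kh|\le j^{-m+1/2}\|h\|_{L^2(I)}$, and so $|K_Nh|\le Cj^{-m}\|h\|$.

The range of $\Pi_j$ has an orthonormal basis of $mj$ rescaled Legendre polynomials, each supported on one cell. Multiply each by a piecewise linear cut-off that vanishes at the ends of its cell and equals $1$ at distance at least $1/(2zj)$ from them. This gives (A27), and Axiom II follows. ∎

**PROOF OF THEOREM 5.2.** We use moments and Legendre polynomials, in the manner of Talenti [24]. Related estimates for continuous data appear in [13]. We write the proof for real $\zeta$. For imaginary $\zeta$, the same argument applies with $N/2$ nodes and complex polynomials.

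Let $\phi$ be a polynomial of degree less than $d$, where $N\ge4d$. Let $M$ be its root mean square over the nodes. We claim that its coefficients are at most $C^dM$ in modulus.

To see this, divide $[0,1]$ into $2d$ equal cells. In every second cell, choose the node at which $|\phi|$ is least. This gives nodes $z_0,\dots,z_{d-1}$ with

$$|\phi(z_i)|\le2\sqrt d\,M,\qquad |z_i-z_l|\ge|i-l|/(2d).$$

The coefficients of the $i$th Lagrange polynomial for these nodes are at most $(4d)^{d-1}/(i!\,(d-1-i)!)\le C^d$. The claim follows.

The Taylor coefficients of $Kh$ are $\zeta^i\mu_i/i!$, where $\mu_i=\int_0^1t^ih(t)\,dt$. The remainder after $d$ terms is at most $C^d\|h\|/d!$. Applying the claim with $d=2j$ gives

$$|\mu_i|\le C^jj!\,\big(|K_Nh|+\|h\|/(2j)!\big)\qquad(i<j).$$

The orthonormal Legendre polynomials on $[0,1]$ of degree less than $j$ have coefficients bounded by $C^j$. The projection of $h$ onto their span therefore has norm at most

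$$C^jj!\,|K_Nh|+C^j\|h\|/j!\le C'\big((j!)^2|K_Nh|+j^{-1}\|h\|\big).$$

The Legendre coefficients $h_i$ of $h\in H^1$ satisfy

$$\sum_i i(i+1)h_i^2=\int_0^1t(1-t)h'(t)^2\,dt. \tag{A28}$$

So the rest of $h$ has norm at most $j^{-1}\|h'\|$. This proves Axiom I.

For Axiom II, let $\Pi_j$ project onto the polynomials of degree less than $3j$. The Taylor remainder gives

$$\|K_N(I-\Pi_j)\|\le C^j/(3j)!\le C'(j!)^{-2}.$$

Let $\psi$ be an orthonormal Legendre polynomial of degree less than $3j$. It satisfies $|\psi(t)|\le C(t(1-t))^{-1/4}$, with $C$ independent of the degree [23, Theorem 7.3.3]. Let $\psi_z$ equal $\psi$ on $[1/(2z),1-1/(2z)]$, continued as a constant towards each endpoint. The pointwise bound gives the first inequality in (A27), and (A28) gives the second. This proves the trace condition. ∎
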